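# Ramanujan Graphs as Hardness Gadgets: NP-Hardness up to the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one finite Ramanujan graph prove an NP-hardness result? Kunisky and Yu conjectured that noisy random lifts of a Ramanujan graph are indistinguishable from random regular graphs. Their lower bounds for MAX-CUT and independent set, recently sharpened by Nagda, Raghavan and Thakurta, are conditional on this conjecture. We prove a worst-case counterpart at every degree $d\ge3$, by a randomized reduction from Unique Games.

a) **Ramanujan graphs.** For every $d$-regular Ramanujan graph $H$, it is NP-hard to distinguish near-lifts of $H$ from graphs that obey the first-moment bound of a random $d$-regular graph for all spin systems on a fixed alphabet at once.

b) **Planted models.** The same holds for every planted model on $d$-regular graphs at or below the Kesten–Stigum threshold.

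c) **Hardness of approximation.** Independent set is hard to approximate within $1.028$ on cubic graphs and within $1.079$ on $4$-regular graphs, improving on $95/94$ and $48/47$. We also improve the bounds for vertex cover, MAX-CUT and dominating set in small degree.

The reduction loses nothing in degree and arbitrarily little in completeness. Its soundness rests on showing that, below the Kesten–Stigum threshold, long codes are no more useful to a solution than independent local randomness.

## 1 Introduction

We ask whether the extremal Ramanujan graphs that serve as evidence for average-case hardness can also prove worst-case hardness.

Kunisky and Yu [KY24], building on [BBKMW21], proposed that a Ramanujan graph with a large cut or independent set rules out efficient certification of any smaller bound on random regular graphs. Nagda, Raghavan and Thakurta [NRT25] found nearly extremal such graphs in degrees 3 and 4. The underlying conjecture is supported by lower bounds against restricted algorithms [KY24, Yu26]. NP-hardness in these degrees has come from an unrelated method, based on amplifiers and problem-specific gadgets. We connect the two in three steps.

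- a) *NP-hardness from Ramanujan graphs.* Theorem 2.2 turns any Ramanujan graph into an NP-hard gap on graphs of the same degree. The completeness is the value of that graph, and the soundness is the first-moment bound for a random regular graph.
- b) *NP-hardness from planted models.* Theorem 2.3 needs only the Kesten–Stigum condition, so it also covers planted colorings and block models.
- c) *Inapproximability in small degree.* In Section 3 we insert the graphs of [KY24, NRT25], and complete multigraphs, into Theorem 2.2.

Throughout, "NP-hard" refers to randomized polynomial-time reductions with bounded error. We reduce from Unique Games, whose NP-hardness is the subject of the recent preprint [Ope26]. Without that preprint, all our results stand as Unique Games hardness.

**Soundness at a fixed degree:** The usual way to bound degrees is to subsample a dense hard instance and take a union bound [Tre01]. This is informative when $d$ is large. At $d=3$ the entropy of a solution is as large as the gap we want, and the solution can exploit the random graph and the long codes together. We therefore count solutions exactly to exponential order, conditioned on the long codes, and then show that the long codes can be removed from the count at no cost.

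## 2 NP-Hardness from Ramanujan Graphs

In a $d$-regular multigraph each vertex has $d$ *darts* (half-edges), which are paired by an involution $h\mapsto\bar h$. A dart with $\bar h=h$ is a loop that counts once. Fractions of edges are measured as fractions of darts. We write $\mathbb H$ and $\mathbb I$ for entropy and mutual information in nats. Distances between distributions are in total variation.

**Definition 2.1 (Ramanujan graphs, near-lifts).** A $d$-regular multigraph $H$ is *Ramanujan* if all adjacency eigenvalues except one copy of $d$ lie in $[-2\sqrt{d-1},2\sqrt{d-1}]$.

Given a map $\phi:V(G)\to V(H)$, call a vertex $x$ *good* if $\phi$ maps its neighbors onto those of $\phi(x)$, with multiplicity. An $n$-vertex graph $G$ is an *$\varepsilon$-lift* of $H$ if, for some $\phi$, every fiber contains at least $(1-\varepsilon)n/|V(H)|$ good vertices.

Let $\mathrm{MC}$ and $\mathrm{IS}$ denote the maximum cut fraction and the independence ratio. Let $\gamma_d^{\mathrm{MC}}$ and $\gamma_d^{\mathrm{IS}}$ be their suprema over $d$-regular Ramanujan graphs. The conjecture of [KY24] implies that no smaller bounds can be certified efficiently on a random $d$-regular graph.

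A worst-case statement needs a deterministic substitute for the random graph. We use the inequalities that the first-moment method proves about it.

**Definition 2.2 (Labelings, star laws).** An *alphabet* is a finite set $\Sigma$ with an involution $s\mapsto\bar s$. A *labeling* is a map $\sigma$ from darts to $\Sigma$ with $\sigma(\bar h)=\overline{\sigma(h)}$. We write $\sigma_\star=(\sigma_1,\dots,\sigma_d)$ for the labels at a uniformly random vertex, in uniformly random order.

A *star law* is an exchangeable distribution on $\Sigma^d$ whose marginal is invariant under the involution. The law of $\sigma_\star$ is an example.

For a symmetric law $\mu$ of a pair $(X,Y)\in[q]^2$, put
$$f_d(\mu)=\mathbb H(X)-\tfrac d2\,\mathbb I(X;Y).$$
This is the exponential growth rate of the expected number of vertex colorings with edge statistics $\mu$ in a random $d$-regular graph. Let $\hat f_d$ be its concave envelope over symmetric laws. For a symmetric weight function $W:\Sigma^d\to\mathbb R_{\ge0}$, put
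$$\|W\|=\max\Big\{\sum_{s\in\Sigma^d}W(s)\,x_{s_1}\cdots x_{s_d}\ :\ x_a=x_{\bar a}\ge0,\ \sum_{a\in\Sigma} x_a^2=1\Big\}.$$

**Definition 2.3 (Generic graphs).** A $d$-regular graph is *$(q,\varepsilon)$-generic* if the following hold.

1. For every coloring of the vertices by $[q]$, the law $\mu$ of the colors at the two ends of a random dart satisfies $\hat f_d(\mu)\ge-\varepsilon$.
2. For every labeling $\sigma$ with at most $q$ letters and every $W$, we have $\mathbb E\ln W(\sigma_\star)\le\ln\|W\|+\varepsilon$.

By convex duality, condition 1 says that in every $q$-spin system, no configuration has log-weight per vertex more than $\varepsilon$ above the annealed free energy of the random $d$-regular graph. Condition 2 is an analogous bound for constraints on whole neighborhoods. Random regular graphs satisfy both with high probability.

A Unique Games instance is a bipartite multigraph $(U,V,E)$ with a permutation $\rho_e$ of $[R]$ on each edge. Its value is the maximum, over assignments $\ell$, of the fraction of edges $e=(u,v)$ with $\rho_e(\ell(u))=\ell(v)$.

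**Theorem 2.1 ([Ope26]).** *For every $\delta>0$ there is $R$ such that it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.*

By standard transformations [KR08], we may assume that all vertices of $U$ have the same degree and that no vertex is isolated. Our main result is the following.

**Theorem 2.2 (Ramanujan graphs).** *Let $d\ge3$ and let $H$ be a $d$-regular Ramanujan multigraph. For all $q,g$ and $\varepsilon>0$, given a simple $d$-regular graph $G$ of girth at least $g$, it is NP-hard to distinguish between the following cases.*

1. **Completeness:** *$G$ is an $\varepsilon$-lift of $H$.*
2. **Soundness:** *$G$ is $(q,\varepsilon)$-generic.*

In particular, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient certificate for a bound below $\gamma_d^{\mathrm{MC}}$ or $\gamma_d^{\mathrm{IS}}$ accepts all $(q,\varepsilon)$-generic graphs. We derive Theorem 2.2 from a more general statement.

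**Definition 2.4 (Planted models).** A *planted model* is a star law $\nu$ on an alphabet $\Omega$, with rational probabilities and a marginal $\pi$ of full support. Its *non-backtracking operator* acts on mean-zero functions in $L^2(\pi)$ by
$$(B_\nu f)(a)=\mathbb E_\nu\,[\,f(\overline{a_2})\mid a_1=a\,].$$
The model satisfies the *Kesten–Stigum condition* if $B_\nu$ has spectral radius at most $(d-1)^{-1/2}$.

For example, take a regular block model with reversible transition matrix $P$, and label each dart by the colors of its ends. The condition becomes $(d-1)\lambda^2\le1$ for every nontrivial eigenvalue $\lambda$ of $P$.

**Theorem 2.3 (Planted models).** *Let $d\ge 3$ and let $\nu$ satisfy the Kesten–Stigum condition. For all $q,g$ and $\varepsilon>0$, given a simple $d$-regular graph $G$ of girth at least $g$, it is NP-hard to distinguish between the following cases.*

1. **Completeness:** *$G$ has a labeling whose star law is within $\varepsilon$ of $\nu$.*
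2. **Soundness:** *$G$ is $(q,\varepsilon)$-generic.*

*Proof ideas.* Each dart receives a type, consisting of a Unique Games vertex and a point of the long code $\Omega^R$. The $d$ types at a vertex are correlated through $R$ noisy copies of $\nu$. Darts of opposite types are matched at random. Dictators give completeness, and soundness has four steps.

1. A first-moment count gives an entropy inequality for every labeling, conditioned on the types.
2. A regularity argument replaces the types by boundedly many colors, seen within a bounded radius.
3. If the Unique Games value is small, the invariance principle replaces the long codes by a Gaussian field on the $d$-regular tree. The Kesten–Stigum condition makes this field a function of independent random variables.
4. A second entropy inequality removes the conditioning on those variables. ∎

The full proofs are in Appendix A.

## 3 Hardness of Approximation on Sparse Regular Graphs

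Let $\mathrm{MC}_k$ be the maximum fraction of edges in a $k$-cut, and let $D(\cdot\|\cdot)$ be binary relative entropy. Let $m_{d,k}$ be the largest $c\in[1-1/k,1]$ with $\frac d2D(c\,\|\,1-1/k)\le\ln k$. Let $\alpha_d$ be the root in $(0,1/2)$ of Bollobás's function [Bol81]
$$\varphi_d(\alpha)=-\alpha\ln\alpha+(d-1)(1-\alpha)\ln(1-\alpha)-\tfrac d2(1-2\alpha)\ln(1-2\alpha).$$

**Theorem 3.1.** *Let $d\ge3$, $k\ge2$ and $\varepsilon>0$, and let $H$ be a $d$-regular Ramanujan multigraph. On $d$-regular graphs $G$ of girth at least any fixed constant, it is NP-hard to distinguish*

1. *$\mathrm{MC}_k(G)\ge\mathrm{MC}_k(H)-\varepsilon$ from $\mathrm{MC}_k(G)\le m_{d,k}+\varepsilon$;*
2. *$\mathrm{IS}(G)\ge\mathrm{IS}(H)-\varepsilon$ from $\mathrm{IS}(G)\le\alpha_d+\varepsilon$.*

*In particular, the completeness can be taken to be $\gamma_d^{\mathrm{MC}}-\varepsilon$ for MAX-CUT and $\gamma_d^{\mathrm{IS}}-\varepsilon$ for independent set.*

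For small degrees we use the bound $\gamma_3^{\mathrm{MC}}\ge17/18$ from [KY24], and the bounds $\gamma_4^{\mathrm{MC}}\ge113/124$, $\gamma_3^{\mathrm{IS}}\ge17/36$ and $\gamma_4^{\mathrm{IS}}\ge74/163$ from [NRT25].

**Theorem 3.2.** *Each problem in Table 1 is NP-hard to approximate within the stated factor on simple $d$-regular graphs, even when the girth exceeds any fixed constant.*

| Problem | $d$ | Completeness | Soundness | Factor | Earlier factor |
|---|---|---|---|---|---|
| MAX-CUT | 3 | $17/18$ | $0.9351$ | **1.0099** | $152/151\approx1.0066$ [BK01] |
| MAX-CUT | 4 | $113/124$ | $0.89$ | **1.0239** | |
| Independent set | 3 | $17/36$ | $0.4591$ | **1.0285** | $95/94\approx1.0106$ [CC06] |
| Independent set | 4 | $74/163$ | $0.4207$ | **1.0791** | $48/47\approx1.0213$ [CC06] |
| Vertex cover | 3 | $19/36$ | $0.5409$ | **1.0248** | $100/99\approx1.0101$ [CC06] |
| Vertex cover | 4 | $89/163$ | $0.5793$ | **1.0609** | $53/52\approx1.0192$ [CC06] |
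| Dominating set | 3 | $1/4$ | $0.2606$ | **1.042** | $391/390\approx1.0026$ [CC08] |
| MAX-3-CUT | 14 | $1$ | $0.906$ | **1.1037** | |
| MAX-4-CUT | 33 | $1$ | $0.911$ | **1.0976** | |

*Table 1: Completeness holds up to any $\varepsilon>0$. The last column gives the best earlier bound we know that is specific to the degree.*

We prove both theorems in Appendix B.

**Comparison to earlier hardness results.** The earlier factors come from the amplifier method of Berman and Karpinski [BK99]. They assume only $\mathrm P\ne\mathrm{NP}$, while ours use Theorem 2.1 and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

For unbounded degree, Unique Games gives optimal hardness for MAX-CUT [KKMO07, MOO10] and MAX-3-CUT [Hei26]. Buhai et al. [BGH+26] transfer the former to degree $d$ with loss $\widetilde O(1/d)$, a result aimed at large $d$. The case $B_\nu=0$ of the Kesten–Stigum condition is pairwise independence, the hypothesis under which Austrin and Mossel [AM09] prove approximation resistance.

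## 4 Discussion

**Origins of the tools:** Our long-code test follows [KKMO07, Rag08], and our treatment of shared influential coordinates follows [Mos10]. The entropy functional, its counting interpretation and its monotonicity in the radius go back to Bowen's $f$-invariant [Bow10]. Backhausz and Szegedy [BS18] give the corresponding inequalities for random regular graphs. Gaussian fields were realized as factors of independent variables in [CGHV15, BV17]. Our regularity lemma is an entropy increment in the style of [Tao06]. Sly [Sly10] earlier tied a different tree threshold, uniqueness, to the hardness of counting. Our contribution is to combine these tools into a soundness analysis at a fixed degree.

**Concluding remarks:** We do not prove the average-case conjecture of [KY24], since our instances are not uniformly random graphs. We also do not claim that the factors in Table 1 are optimal. Two questions remain: whether the first-moment soundness can be lowered to the true value of the random graph, and whether the reduction can be made deterministic.

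## Appendix A. Proofs of Theorems 2.2 and 2.3

For jointly distributed labelings, define
$$F(s\mid\tau)=\mathbb H(s_\star\mid\tau_\star)-\tfrac d2\,\mathbb H(s_1\mid\tau_1).$$
The chain rule gives $F(s,a\mid\tau)=F(a\mid\tau)+F(s\mid a,\tau)$. We also use the standard fact that if $Y_1,\dots,Y_d$ are independent given $Z$, then
$$\mathbb I(X_\star;Y_\star\mid Z)\ \ge\ \sum_i\mathbb I(X_i;Y_i\mid Z).\tag{1}$$

Let $\mathbb T$ be the $d$-regular tree, with darts $h_1,\dots,h_d$ at the root. Distances between edges are measured in the line graph.

The *Markov chain* of a star law is the following random labeling $s$ of $\mathbb T$. Sample the labels at the root from the law. Then move outward, sampling each new vertex from the law conditioned on $s(\bar h)=\overline{s(h)}$, where $h$ is the dart leading to it. On a finite subtree, the probability of a labeling is the product of its star probabilities divided by the product of the marginals on the inner edges. Hence the chain is invariant under all automorphisms, and the two sides of an edge are independent given its label.

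A *factor* of a process on $\mathbb T$ is a measurable function of it that commutes with automorphisms.

### A.1 The reduction

Fix a rational $\eta>0$ with $d\eta\le\varepsilon/4$. Let $\nu_\eta$ be obtained from $\nu$ by resampling each coordinate from $\pi$ independently with probability $\eta$. Then $B_{\nu_\eta}=(1-\eta)^2B_\nu$.

Take a Unique Games instance with $N$ edges, for a value $\delta\le\varepsilon/(4d)$ chosen in Section A.5. By taking disjoint copies, we may assume that $N$ is large compared with all constants, including $R$.

The alphabet of *types* is $\mathcal T=V\times\Omega^R$, with $\overline{(v,\omega)}=(v,\bar\omega)$. Define a law $\Lambda$ on $\mathcal T^d$ as follows.

1. Choose a uniform $u\in U$, and independent uniform edges $e_i=(u,v_i)$ at $u$ for $i\in[d]$.
2. Independently for each $j\in[R]$, sample $(a^j_1,\dots,a^j_d)\sim\nu_\eta$.
3. Output $(v_i,\omega_i)_{i\in[d]}$, where $\omega_i(\rho_{e_i}(j))=a_i^j$.

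This is a star law, since $\omega_1\sim\pi^R$ is independent of step 1. Its probabilities have a common denominator $N^{O(1)}$.

Let $n\ge N^C$ be a polynomially bounded even multiple of this denominator, where $C$ is a large constant. Create $n$ vertices and give their darts types $\tau$, so that the ordered $d$-tuples have empirical law exactly $\Lambda$. Let $G_0$ be given by a uniformly random perfect matching of the darts subject to $\tau(\bar h)=\overline{\tau(h)}$.

A *random cover* $\mathbb T\to G_0$ sends the root to a uniform vertex and, at each vertex of $\mathbb T$, assigns the remaining darts in uniform order.

**Lemma A.1.** *Fix constants $Q',r'$ and $t>0$. If $C$ is large enough, then with probability at least $0.9$ the following hold.*

(a) *Every labeling $s$ of $G_0$ with at most $Q'$ letters has $F(s\mid\tau)\ge-t$.*

(b) *On the ball of radius $r'$, a random cover is injective except with probability $1/N$, and it pulls $\tau$ back to a law within $1/N$ of the Markov chain of $\Lambda$.*

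*Proof.* (a) Fix the alphabet. For each ordered pattern of types and labels, fix the number of vertices with that pattern. There are at most $(n+1)^{(|\mathcal T|Q')^d}$ choices, and each determines $F(s\mid\tau)$.

At most $\exp(n\,\mathbb H(s_\star\mid\tau_\star))$ assignments of labels to darts have these counts. This is the multinomial bound, together with the fact that symmetrizing the order can only increase conditional entropy.

Suppose the darts are split into classes of sizes $m_a$, and class $a$ must be matched to class $\bar a$. By Stirling's formula, the logarithm of the number of matchings, when there are any, is $\frac12\sum_am_a\ln(m_a/e)$ up to $O(\ln n)$ per class. Apply this to the classes of $(\tau,s)$ and to those of $\tau$. A fixed assignment is then a labeling of $G_0$ with probability at most
$$\exp\big(-\tfrac{dn}2\,\mathbb H(s_1\mid\tau_1)+N^{O(1)}\ln n\big).$$
So (a) fails with probability at most $\exp(-tn+N^{O(1)}\ln n)$.

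(b) Reveal the matching while exploring two independent random covers. Every type is carried by at least $n/N^{O(1)}$ darts. So, except with probability $N^{O(1)}/n$, the exploration repeats no vertex and can be coupled with sampling with replacement. The latter gives two independent samples of the Markov chain.

For each of the $N^{O(1)}$ type patterns on the ball, its frequency in $G_0$ therefore differs from its probability under the chain by $N^{O(1)}/n$ in mean square. Sum over patterns and apply Markov's inequality. ∎

We take $r'\ge g\ge3$, so at most $dn/N$ edges lie on cycles shorter than $g$. While such an edge $xy$ exists, choose an edge $x'y'$ at distance more than $g$ from it that lies on no short cycle. Replace the two edges by $xx'$ and $yy'$.

This creates no short cycle. A new one would contain either a short path between the two old edges, or a short path from $x'$ to $y'$ avoiding the edge $x'y'$.

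The reduction outputs the resulting graph $G$. It is simple, has girth at least $g$, and differs from $G_0$ in $O(n/N)$ edges. If the procedure gets stuck, which requires Lemma A.1(b) to fail, we output any valid graph.

**Completeness.** Let $\ell$ satisfy a $1-\delta$ fraction of the Unique Games edges. Label a dart of type $(v,\omega)$ by $\omega(\ell(v))$. This is a labeling of $G_0$. When $e_1,\dots,e_d$ are all satisfied, the star is $a^{\ell(u)}\sim\nu_\eta$. The star law is therefore within $d\delta+d\eta\le\varepsilon/2$ of $\nu$. Relabeling the switched edges costs a further $O(1/N)$.

### A.2 Compressing the types

A *coloring of types* is a map $c$ from $\mathcal T$ to an alphabet that commutes with the involutions. We also write $c$ for the labeling $c\circ\tau$.

For any labeling $c$, define *branches* by $b_0(h)=c(h)$ and
$$b_{r+1}(h)=\big(c(h),\ \text{the multiset of } b_r(h')\text{ over the darts }h'\ne\bar h\text{ at the vertex of }\bar h\big).$$
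The *$r$-view* is the labeling $c^{(r)}(h)=(b_r(h),b_r(\bar h))$, whose involution swaps the two entries. Two facts follow directly from the recursion.

- The tuple $c^{(r)}_\star$ carries the same information as $(b_r(h_1),\dots,b_r(h_d))$.
- The value $c^{(r+1)}_1$ determines $c^{(r)}_\star$ up to the order of its last $d-1$ entries.

**Lemma A.2.** *In the Markov chain of $\Lambda$, every coloring of types satisfies $F(c^{(r)}\mid\tau)=0$.*

*Proof.* Let $X=\mathbb H(b_r(h_1)\mid\tau_1)$. Given $\tau_\star$, the $d$ branches are independent, and the law of the $i$th depends only on $\tau_i$. So $\mathbb H(c^{(r)}_\star\mid\tau_\star)=dX$. Given $\tau_1$, the two branches of that edge are independent, so $\mathbb H(c_1^{(r)}\mid\tau_1)=2X$. ∎

**Lemma A.3 (Regularity).** *For all $q'$ and $t>0$ there are $Q$ and $r_0$, depending only on $d,q',t$, with the following property. For every labeling $\sigma$ of $G_0$ with at most $q'$ letters, there are a coloring of types $c$ with at most $Q$ colors and a radius $r\le r_0$ such that $a=c^{(r)}$ satisfies*
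$$\mathbb I(\sigma_1;\tau_1\mid a_1)\le2t,\qquad\mathbb I(\sigma_1;a_\star\mid a_1)\le t.$$

*Proof.* Let $c_0$ be constant. Given $c_j$, put $a^j=c_j^{(j)}$ and $\phi_j=\mathbb H(\sigma_1\mid a_1^j)$. For a type $\theta$, let $P_\theta$ be the law of $(\sigma_1,a_1^j)$ given $\tau_1=\theta$.

The conditional entropy of the first coordinate given the second is continuous on the simplex of such laws. Partition that simplex into finitely many convex cells, on each of which it varies by at most $t$. Set
$$c_{j+1}(\theta)=\big(c_j(\theta),\ \mathrm{cell}(P_\theta),\ \mathrm{cell}(P_{\bar\theta})\big).$$
The number of colors depends only on $d,q',t$ and $j$. An average of laws in one cell stays in that cell, so
$$\mathbb H(\sigma_1\mid a_1^j,\tau_1)\ \ge\ \mathbb H(\sigma_1\mid a_1^j,c_{j+1}(\tau_1))-t\ \ge\ \phi_{j+1}-t.$$

By exchangeability, the order of the last $d-1$ entries of $a^j_\star$ carries no further information about $\sigma_1$. Hence $\mathbb H(\sigma_1\mid a^j_\star)\ge\phi_{j+1}$.

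The sequence $\phi_j$ is nonincreasing and lies in $[0,\ln q']$. So $\phi_j-\phi_{j+1}\le t$ for some $j\le(\ln q')/t$. Take $c=c_j$ and $r=j$. ∎

### A.3 Replacing the long codes by independent randomness

Write $\tau=(v,\omega)$ for the Markov chain of $\Lambda$. Its component $v$ is itself the Markov chain of a star law. This star law has trivial involution, and its coordinates are i.i.d. given $u$. Let $\xi$ be i.i.d. uniform variables on the darts of $\mathbb T$, independent of $v$.

**Lemma A.4 (Simulation).** *For all $Q,r_0$ and $t>0$ there is $\delta>0$, independent of $R$, with the following property. Suppose the Unique Games value is at most $\delta$, and let $c$ be a coloring of types with at most $Q$ colors. Then some labeling $c'$ of $\mathbb T$ is a factor of $(v,\xi)$ and has law within $t$ of that of $c\circ\tau$ on the set $\mathcal N$ of edges within distance $r_0$ of an edge at the root.*

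We use the invariance principle in the following form. The influence of coordinate $j$ on a function is its expected variance under resampling of that coordinate.

**Theorem A.5 ([MOO10, Mos10, IM12]).** *Let $X$ be a centered random vector of finite support, let $\Gamma$ be a centered Gaussian vector with the same covariance, and let $\Psi:\mathbb R^m\to\mathbb R$ be Lipschitz. For all $k$ and $t_0>0$ there is $t_1>0$ such that the following holds for every $R$. Let $P=(P_1,\dots,P_m)$ be multilinear polynomials of degree at most $k$ in $R$ independent copies of $X$, with $\mathbb EP_i^2\le1$ and all influences at most $t_1$. Then*
$$|\mathbb E\,\Psi(P(X^1,\dots,X^R))-\mathbb E\,\Psi(P(\Gamma^1,\dots,\Gamma^R))|\le t_0.$$

*Proof of Lemma A.4.* Let $m=|\mathcal N|$. It suffices to match the probability of each color pattern on $\mathcal N$ up to $t/Q^m$.

**Step 1: Threads.** When sampling the chain, record at each vertex the data $u,e_1,\dots,e_d$ from the definition of $\Lambda$. Call this record the *skeleton*. Along any path of $\mathbb T$ it follows a stationary random walk in the Unique Games graph. Given $v$, the data at different vertices are independent and depend only on the incident values of $v$. So the skeleton can be sampled as a factor of $(v,\xi)$.

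Composing the permutations $\rho_e$ identifies the sets $[R]$ on all edges of $\mathbb T$. Call the resulting $R$ classes *threads*. Given the skeleton, the threads carry independent copies of the Markov chain of $\nu_\eta$.

**Step 2: Smoothing.** In one thread, let $a_h$ be the label of dart $h$, and let $z_h$ be its value before the noise was applied at its vertex. Put $y_h=(z_h,z_{\bar h})$ and $p(z,a)=(1-\eta)\mathbf 1\{a=z\}+\eta\pi(a)$.

By the product formula for the chain, the edge labels are independent given $z$, with
$$\Pr[a_h=a\mid z]\ \propto\ p(z_h,a)\,p(z_{\bar h},\bar a)/\pi(a).$$
This law depends only on $y_h$. It has full support, so it is at least $\beta\pi$ for a constant $\beta\in(0,1)$. Hence the operator $f\mapsto\mathbb E[f(a_h)\mid y_h]$ has norm at most $1-\beta$ on mean-zero functions.

Fix any orientation of the edges. Given the skeleton and $z$ on all threads, the colors of the edges are independent. The color of an edge $e$ has law $g_{v_e}(y_e^1,\dots,y_e^R)$. Here $g_v$ takes values in the probability simplex, and is obtained by applying the above operator in every coordinate to the indicator vector of $c(v,\cdot)$.

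Let $\chi$ be an orthonormal basis of the mean-zero functions of $y_h$. Expand $g_v=\sum_{S\subseteq[R]}g_v^S$ as a multilinear polynomial in $\chi(y^1),\dots,\chi(y^R)$. Then
$$\sum_S(1-\beta)^{-2|S|}\,\|g_v^S\|_2^2\le1.\tag{2}$$
In particular, the influences of $g_v$ sum to at most $1/\beta$.

**Step 3: Removing influential coordinates.** Let $0<t_2<t_1$ be chosen below. Let $L_v$ and $L'_v$ be the sets of coordinates with influence on $g_v$ above $t_1$ and above $t_2$, respectively. Thus $L_v\subseteq L_v'$, $|L_v|\le1/(\beta t_1)$ and $|L'_v|\le M:=1/(\beta t_2)$.

Define $(Af)(u,j)=\mathbb E_{e=(u,v)}f(v,\rho_e(j))$. This operator is a contraction, where vertices carry the degree distribution and $[R]$ carries counting measure. Let $\mathbf 1_{L'}$ be the indicator of $\{(v,j):j\in L'_v\}$, and put $p_u(j)=(A\mathbf 1_{L'})(u,j)$. Note that $\sum_jp_u(j)\le M$.

For two edges of $\mathbb T$ at distance $k\ge1$, the expected number of threads common to their sets $L'$ is
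$$\langle\mathbf 1_{L'},(A^*A)^k\mathbf 1_{L'}\rangle\ \le\ \mathbb E_u\sum_jp_u(j)^2\ \le\ M\,\mathbb E_u\max_jp_u(j)\ \le\ M^2\delta.$$
For the last inequality, assign to $u$ a maximizer of $p_u$ and to $v$ a random element of $L'_v$. So, except with probability $m^2M^2\delta$, the sets $L'_{v_e}$ for $e\in\mathcal N$ are disjoint sets of threads.

Fix such a skeleton, and let $L=\bigcup_{e\in\mathcal N}L_{v_e}$. The probability of a pattern $(\gamma_e)$ is $\mathbb E\prod_eg_{v_e}(y_e)_{\gamma_e}$. Let $\tilde g_v$ be the average of $g_v$ over the coordinates in $L_v$. We pass from $g$ to $\tilde g$ in three moves.

- Average the factor for $e$ over $L\setminus L_{v_e}$. These threads have influence at most $t_2$ on it, so the factor changes by at most $\sqrt{|L|t_2}$ in $L^2$.
- Each thread of $L$ now appears in only one factor. Averaging every factor over all of $L$ therefore leaves the expectation unchanged.
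- The resulting factor is within $\sqrt{|L|t_2}$ of the corresponding coordinate of $\tilde g_{v_e}$ in $L^2$.

All factors lie in $[0,1]$, so the total error is at most $2m\sqrt{mt_2/(\beta t_1)}$. The functions $\tilde g_v$ take values in the simplex, satisfy (2), and have all influences at most $t_1$.

**Step 4: The Gaussian field.** Within one thread, let $K(h,h')=\mathbb E\,\chi(y_h)\chi(y_{h'})^{\mathsf T}$. Suppose the edges of $h$ and $h'$ are at distance $k\ge2$. The labels of the $k-1$ edges between them, oriented toward $h$, form a Markov chain with operator $B_{\nu_\eta}$. The entries of $K(h,h')$ are therefore bounded by $\|B_{\nu_\eta}^{k-2}\|$. By the Kesten–Stigum condition and Gelfand's formula, this is
$$O\big((1-\eta)^k(d-1)^{-k/2}\big).$$

The indicator kernel of distance $k$ on the darts of $\mathbb T$ has $\ell^2$ operator norm $O((k+1)(d-1)^{k/2})$. This is Haagerup's bound, and it follows from the Schur test with weights $(d-1)^{-\mathrm{depth}/2}$.

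Summing over $k$ shows that $K$ is a bounded operator on $\ell^2$. It is positive semidefinite and commutes with automorphisms, so the same holds for $K^{1/2}$. Applying $K^{1/2}$ to i.i.d. standard Gaussian vectors on the darts gives a Gaussian field with covariance $K$, as a factor of those vectors.

Use $\xi$ to supply such a vector for every dart and every element of $[R]$, independently of the skeleton. Apply $K^{1/2}$ along each thread. This gives independent fields $\Gamma^1,\dots,\Gamma^R$.

**Step 5: Rounding.** Using further independent randomness from $\xi$, orient each edge at random. Draw its color $c'$ from $\Pi(\tilde g_{v_e}(\Gamma_e^1,\dots,\Gamma_e^R))$, where $\Pi$ is Euclidean projection onto the simplex. Give the reverse dart the conjugate color. Then $c'$ is a labeling and a factor of $(v,\xi)$.

Condition on the skeleton and the orientation. Apply Theorem A.5 with $X=(\chi(y_e))_{e\in\mathcal N}$ and the Lipschitz function $\Psi((p_e)_e)=\prod_e\Pi(p_e)_{\gamma_e}$. On the discrete side, $\Pi$ has no effect. By (2), truncating $\tilde g_v$ to degree $k$ changes it by at most $(1-\beta)^k$ in $L^2$, on both the discrete and the Gaussian side.

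Choose $k$ large, and then $t_1$, $t_2$ and $\delta$ small, in this order. None of these choices depends on $R$, and they make the total error per pattern at most $t/Q^m$. ∎

### A.4 Removing the independent randomness

A *consistent rule* $\kappa$ from one alphabet to another alphabet $\Sigma$ has two parts.

- For each letter $a$, it gives a law $\kappa(\cdot\mid a)$ on $\Sigma$, with $\kappa(\bar s\mid\bar a)=\kappa(s\mid a)$.
- For each tuple $a_\star$, it gives a law $\kappa(\cdot\mid a_\star)$ on $\Sigma^d$ whose $i$th marginal is $\kappa(\cdot\mid a_i)$. This part commutes with permutations of $[d]$.

**Lemma A.6.** *Let $a$ be a labeling of $\mathbb T$ that is a factor of $w=(v,\xi)$, and let $\kappa$ be a consistent rule. Given $w$, sample $\sigma_\star\sim\kappa(\cdot\mid a_\star)$. Then $(\sigma_\star,v_\star)$ has a star law, and*
$$F(\sigma\mid v)\ \ge\ \mathbb E\big[\,\mathbb H(\kappa(\cdot\mid a_\star))-\tfrac d2\,\mathbb H(\kappa(\cdot\mid a_1))\,\big].\tag{3}$$

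*Proof.* The joint law of $(\sigma_\star,w)$ is invariant under permuting the branches at the root. The joint law of $(\sigma_1,w)$ is invariant under reversing $h_1$ and conjugating $\sigma_1$. This gives the first claim.

Let $D_i^r$ be the restriction of $w$ to the edge of $h_i$ and the edges beyond it within distance $r$. Put $S^r=(D_1^r,\dots,D_d^r)$. Let $E^r$ be the restriction of $w$ to all edges within distance $r$ of the edge of $h_1$. Thus $E^0=D_1^0$, and $E^r=(S^{r-1},D_1^r)$ for $r\ge1$. Define
$$F_r=\mathbb H(\sigma_\star\mid S^r)-\tfrac d2\,\mathbb H(\sigma_1\mid E^r).$$
By martingale convergence, $F_r$ tends to the right side of (3). It remains to show that $F(\sigma\mid v)\ge F_0\ge F_1\ge\cdots$.

Fix $r\ge1$ and put $\Delta=\mathbb I(\sigma_1;D_1^r\mid S^{r-1})$. The $D_i^r$ are independent given $S^{r-1}$. By (1), the first entropy drops by at least $d\Delta$ from $r-1$ to $r$.

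The second entropy drops by $\mathbb I(\sigma_1;S^{r-1}\mid E^{r-1})+\Delta$. Reversing $h_1$ shows that the first summand equals $\mathbb I(\sigma_1;D_1^r\mid E^{r-1})$. Since $D_1^r$ and $S^{r-1}$ are independent given $E^{r-1}$,
$$\mathbb I(\sigma_1;D_1^r\mid E^{r-1})\ \le\ \mathbb I(\sigma_1,S^{r-1};D_1^r\mid E^{r-1})=\Delta.$$
So the second entropy drops by at most $2\Delta$, and $F_r\le F_{r-1}$.

Finally, put $\Delta=\mathbb I(\sigma_1;D_1^0\mid v_\star)$. In passing from $F(\sigma\mid v)$ to $F_0$, the first entropy drops by at least $d\Delta$. The second drops by $\mathbb I(\sigma_1;D_1^0\mid v_1)\le\Delta$. ∎

### A.5 Soundness

Fix a small $t>0$. Write $o(1)$ for quantities that tend to zero with $t$, for fixed $d$ and $q$, provided $N$ is large enough. We choose the parameters in the following order.

1. Take $Q$ and $r_0$ from Lemma A.3 with $q'=q^2$.
2. Take $\delta\le\varepsilon/(4d)$ from Lemma A.4, and then $R$ from Theorem 2.1.
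3. Apply Lemma A.1 with $r'=r_0+g+1$, and with $Q'$ large enough to cover the pairs $(\sigma,a)$ below.

Assume that the Unique Games value is at most $\delta$ and that the conclusions of Lemma A.1 hold.

**Lemma A.7.** *For every labeling $\sigma$ of $G_0$ with at most $q^2$ letters, there is a star law $(\sigma'_\star,v_\star)$, with $v_\star$ distributed as under $\Lambda$, such that $\sigma'_\star$ is within $o(1)$ of $\sigma_\star$ in law and $F(\sigma'\mid v)\ge-o(1)$.*

*Proof.* Take $a=c^{(r)}$ from Lemma A.3. By Lemma A.1(b), the law of $(a_\star,\tau_\star)$ in $G_0$ is within $1/N$ of its law in the Markov chain. Its support has size $N^{O(1)}$, so Lemma A.2 gives $F(a\mid\tau)=O(\ln N/N)\le t$.

Lemma A.1(a) and the chain rule now give $F(\sigma\mid a,\tau)\ge-2t$. Therefore
$$F(\sigma\mid a)\ \ge\ F(\sigma\mid a,\tau)-\tfrac d2\,\mathbb I(\sigma_1;\tau_1\mid a_1)\ \ge\ -(d+2)t.$$

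We next build a consistent rule. Let $\kappa(\cdot\mid a_1)$ be the conditional law of $\sigma_1$. To define $\kappa(\cdot\mid a_\star)$, sample $\sigma_\star$ given $a_\star$, and then correct each coordinate separately to have law $\kappa(\cdot\mid a_i)$. Use an optimal coupling that depends only on the two marginals. For letters that never occur, use the uniform law. For tuples that never occur, use the product law.

We have $\mathbb I(\sigma_1;a_\star\mid a_1)\le t$, so by Pinsker's inequality some coordinate is corrected with probability at most $d\sqrt{t/2}$. By Fano's inequality, the right side of (3), evaluated on the law of $a_\star$ in $G_0$, is at least $F(\sigma\mid a)-o(1)\ge-o(1)$.

Take $c'$ from Lemma A.4 and let $a'=c'^{(r)}$. The laws of $a_\star$ and $a'_\star$ are within $2t$, and the integrand in (3) is bounded in terms of $d$ and $q$. Sample $\sigma'_\star\sim\kappa(\cdot\mid a'_\star)$ and apply Lemma A.6. ∎

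We can now check Definition 2.3. Any coloring or labeling of $G$ gives one of $G_0$ whose statistics differ by $O(1/N)$. We use the fact that the concave envelope of a continuous function on a polytope is continuous.

**Condition 1.** Given a vertex coloring, label each dart by the colors of its own vertex and of the opposite vertex. Apply Lemma A.7, and write $\sigma'_i=(X_i,Y_i)$. With probability $1-o(1)$ all $X_i$ are equal, so Fano's inequality gives
$$\mathbb H(\sigma'_\star\mid v_\star)\le\mathbb H(X_1\mid v_1)+d\,\mathbb H(Y_1\mid X_1,v_1)+o(1).$$
The law $\mu_{v_1}$ of $(X_1,Y_1)$ given $v_1$ is symmetric, because the involution fixes $v_1$. Subtracting $\frac d2\mathbb H(X_1,Y_1\mid v_1)$ gives
$$-o(1)\ \le\ F(\sigma'\mid v)\ \le\ \mathbb E f_d(\mu_{v_1})+o(1)\ \le\ \hat f_d(\mathbb E\mu_{v_1})+o(1).$$
The law $\mathbb E\mu_{v_1}$ is within $o(1)$ of the edge statistics $\mu$ in $G$. So $\hat f_d(\mu)\ge-\varepsilon$ for small $t$.

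**Condition 2.** For an exchangeable law $\mu$ on $\Sigma^d$ with marginal $p$, let $\tilde p(s)=(p(s)+p(\bar s))/2$ and
$$\widetilde F(\mu)=\mathbb H(\mu)-\tfrac d2\mathbb H(\tilde p).$$
Taking $x=\sqrt{\tilde p}$, Jensen's inequality gives
$$\mathbb E_\mu\ln W+\widetilde F(\mu)=\mathbb E_{s\sim\mu}\ln\frac{W(s)\,x_{s_1}\cdots x_{s_d}}{\mu(s)}\ \le\ \ln\|W\|.$$
By averaging, this inequality also holds with $\widetilde F$ replaced by its concave envelope. It therefore suffices to show that the envelope is at least $-o(1)$ at the law of $\sigma'_\star$ from Lemma A.7.

Adjoin the variable $u$ from the definition of $\Lambda$, independent of $\sigma'_\star$ given $v_\star$. Let $O_i=\{\sigma'_i,\overline{\sigma'_i}\}$ and $J=\mathbb I(O_1;v_1\mid u)$. The $v_i$ are independent given $u$, so (1) gives
$$\mathbb H(\sigma'_\star\mid v_\star)=\mathbb H(\sigma'_\star\mid v_\star,u)\le\mathbb H(\sigma'_\star\mid u)-dJ.$$
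Given $v_1$ and $O_1$, the label $\sigma_1'$ is uniform on $O_1$. Hence
$$\mathbb H(\sigma'_1\mid v_1)=\mathbb H(O_1\mid v_1)+\mathbb E\ln|O_1|\ \ge\ \mathbb H(O_1\mid u)+\mathbb E\ln|O_1|-J.$$
Let $\mu_u$ be the law of $\sigma_\star'$ given $u$. Then $\mathbb H(O_1\mid u)+\mathbb E\ln|O_1|=\mathbb E_u\mathbb H(\tilde p_u)$. The two bounds give
$$\mathbb E_u\widetilde F(\mu_u)\ \ge\ F(\sigma'\mid v)\ \ge\ -o(1).$$
This proves condition 2 for small $t$, and completes the proof of Theorem 2.3. ∎

### A.6 Proof of Theorem 2.2

Let $\Omega$ be the set of darts of $H$. Let $\nu$ list the darts of a uniform vertex in uniform order. We check the Kesten–Stigum condition by the Ihara–Bass computation.

Let $Jf(a)=f(\bar a)$, and let $S$ sum a function over the darts at each vertex. Then
$$(d-1)B_\nu=(S^*S-I)J,\qquad SS^*=dI,\qquad SJS^*=A_H.$$
Suppose $(S^*S-I)Jf=\theta f$, where $f\ne0$ has mean zero. Put $f'=SJf$, which also has mean zero. Then $S^*f'=(\theta+J)f$. Applying $SJ(\theta-J)$ gives
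$$\theta A_Hf'=(\theta^2+d-1)f'.$$
If $f'=0$, then $\theta=\pm1$. Otherwise $\theta\neq 0$ and $\theta^2-\lambda\theta+d-1=0$ for a nontrivial eigenvalue $\lambda$ of $H$. Since $|\lambda|\le2\sqrt{d-1}$, we get $|\theta|=\sqrt{d-1}$. So $B_\nu$ has spectral radius at most $(d-1)^{-1/2}$.

Apply Theorem 2.3 with $\varepsilon'=\varepsilon/((d+1)|V(H)|)$. In the completeness case, call a vertex *proper* if its labels are exactly the darts of one vertex of $H$, and let $\phi$ map it to that vertex. Define $\phi$ arbitrarily elsewhere.

Each fiber has at least $(1/|V(H)|-\varepsilon')n$ proper vertices, and at most $\varepsilon'n$ vertices are improper. A proper vertex with only proper neighbors is good. Hence $G$ is an $\varepsilon$-lift of $H$. ∎

## Appendix B. Proofs of Theorems 3.1 and 3.2

### B.1 Proof of Theorem 3.1

Apply Theorem 2.2 with a sufficiently small $\varepsilon'$.

**Completeness.** Pull back an optimal $k$-cut of $H$, and count the cut darts at good vertices. This gives $\mathrm{MC}_k(G)\ge(1-\varepsilon')\mathrm{MC}_k(H)$. The good vertices above an independent set of $H$ are independent, so $\mathrm{IS}(G)\ge(1-\varepsilon')\mathrm{IS}(H)$.

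**Soundness for cuts.** Let $D^+(c)=D(c\,\|\,1-1/k)$ for $c\ge1-1/k$, and let $D^+(c)=0$ otherwise. This function is convex.

Two independent samples from one law on $[k]$ differ with probability at most $1-1/k$. So if a symmetric law $\mu$ has $\Pr[X\ne Y]=c$, data processing gives $\mathbb I(X;Y)\ge D^+(c)$. It follows that $\hat f_d(\mu)\le\ln k-\frac d2D^+(c)$. Condition 1 now gives $c\le m_{d,k}+\varepsilon$.

**Soundness for independent sets.** Color the vertices by membership in an independent set of density $\alpha$. The edge law gives no mass to $(1,1)$, so the same holds for every component of a mixture representing it. A symmetric law of this kind with marginal $\alpha$ has $f_d=\varphi_d(\alpha)$. Moreover,
$$\varphi_d''(\alpha)=-\frac1\alpha+\frac{d-1}{1-\alpha}-\frac{2d}{1-2\alpha}<0.$$
So condition 1 gives $\varphi_d(\alpha)\ge-\varepsilon'$. Since $\varphi_d$ is positive near $0$ and negative at $1/2$, we get $\alpha\le\alpha_d+\varepsilon$. ∎

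### B.2 Proof of Theorem 3.2

Direct evaluation gives the following.

- $\varphi_3(0.4591)<-0.0002$ and $\varphi_4(0.4207)<-0.0004$.
- $2D(0.89\,\|\,\frac12)>0.6932>\ln2$.
- $7D(0.906\,\|\,\frac23)>1.11>\ln3$.
- $\frac{33}2D(0.911\,\|\,\frac34)>1.40>\ln4$.

For MAX-3-CUT, let $H$ be $K_3$ with edge multiplicity $7$. For MAX-4-CUT, let $H$ be $K_4$ with edge multiplicity $11$. These are Ramanujan because $7\le2\sqrt{13}$ and $11\le2\sqrt{32}$.

Vertex covers are complements of independent sets. Theorem 3.1 and the cited bounds on $\gamma_d$ therefore give all rows except cubic MAX-CUT and dominating set. For these two we use condition 2.

**MAX-CUT in cubic graphs.** We recover McKay's first-moment bound [McK82]. In a maximum cut, every vertex has at most one uncut edge. Label each dart by the sides of its two ends. Let $W$ be $1$ on stars with no uncut edge and $0.3$ on stars with exactly one. Let $W$ be $0$ on all other tuples, including those that disagree about the side of the center. Then
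$$\|W\|=\max_{2x^2+z_1^2+z_2^2=1}\big(2x^3+0.9x^2(z_1+z_2)\big)=\frac1{\sqrt2}\max_{y\ge0}\frac{1+0.9y}{(1+y^2)^{3/2}}.$$
The maximum is at the positive root of $0.6y^2+y=0.3$, and it is less than $0.79103$. Condition 2 gives
$$3(1-\mathrm{MC}(G))\ln0.3\le\ln0.79103+\varepsilon'.$$
Hence $\mathrm{MC}(G)<0.9351$ for small $\varepsilon'$.

**Dominating set in cubic graphs.** Take $H=K_4$. In an $\varepsilon'$-lift, one fiber together with all vertices that are not good forms a dominating set. Its density is at most $1/4+\varepsilon'$.

For soundness, let $S$ be a dominating set of density $\alpha$. Each vertex outside $S$ selects one dart leading to $S$. Label that dart *out*, its reverse *in*, and all other darts *blank*. Put $s=0.04$ and $b=0.96/(0.74^2\cdot0.944)=1.8571\ldots$

Let $W$ be $1$ on stars with one *out* and two *blanks*. Let it be $bs^j$ on stars with $j$ *blanks* and $3-j$ *ins*, and $0$ otherwise. The vertices of $S$ carry $(4\alpha-1)n$ blanks in total, so
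$$\mathbb E\ln W=\alpha\ln b+(4\alpha-1)\ln s,\qquad\|W\|=\sup_{y\ge0}\frac{3y+b(y+s)^3}{(1+2y^2)^{3/2}}.$$

The derivative in $y$ has the sign of $y^{-2}-4+b(1+s/y)^2(1-2sy)$. This expression is decreasing on $(0,12.5]$, is negative beyond that, and vanishes at $y=0.7$. Evaluating there gives $\|W\|<1.024$. Condition 2 now yields
$$\alpha\ \ge\ \frac{\ln25-\ln1.024-\varepsilon'}{4\ln25-\ln b}\ >\ 0.2606$$
for small $\varepsilon'$. ∎
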